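# Transformers Provably Generalize from Two-Step Chains of Thought to Maximal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can a reasoning procedure learned on short problems be trusted on long ones? For LEGO state tracking with vocabulary size $d$, Huang, Wen, Singh, Chi and Chen proved that a one-layer transformer trained on lengths one and two extrapolates to length $d^{c}$, with $c<1$, for simply transitive actions. For the natural action of the symmetric group they guarantee a factor of two, and reach the maximal length $\Theta(d)$ through $\Theta(\log d)$ rounds of self-training. We prove that the same architecture and losses, with a different width and step sizes, reach the maximal length directly, for *every* transitive action of a finite group. The guarantee covers the entire generated chain on every instance. We then write variables as binary strings. Two gradient steps on $\operatorname{polylog}L$ examples of length at most two now train a network of size $\operatorname{polylog}L$ that solves all instances of length up to $L$, even when every entry of the attention matrix is trained. This includes the $\mathsf{NC}^1$-complete word problem for $S_5$. The proofs rest on an exact balance identity for the attention gradient.

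## 1 Introduction

Chain-of-thought (CoT) generation lets a shallow transformer carry out a long sequential computation. Its expressive power is well understood: with linearly many intermediate steps, transformers can recognize $\mathsf{NC}^1$-complete languages [MS24, LLZM24]. Much less is known about what gradient descent (GD) finds, especially when test problems are longer than training problems.

The strongest optimization result we know for this question is due to Huang, Wen, Singh, Chi and Chen [HWS+25]. They study a one-layer transformer on the LEGO task, with $N=\Theta(d)$ variables and hence maximal length $N-1$. Their Theorem 4.1 gives extrapolation to length $O(d^{c^*})$, $0<c^*<1$, for simply transitive actions. For $S_n$ acting on $n$ points, their Theorem 5.1 gives a factor of two per round of training. They attribute the difference to the algebraic structure of the action. They also leave open the case of an embedding dimension logarithmic in the length.

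> **Research Questions**
>
> 1. *Can training on lengths one and two reach the maximal length for every transitive action, without self-training?*
> 2. *Can the solvable length far exceed both the size of the network and the size of its training set?*

We answer both questions affirmatively. Our contributions are as follows.

1. **Maximal length for every transitive action.** In the architecture of [HWS+25], GD on lengths one and two solves every length up to $N-1$. There is no condition on the stabilizers or on the growth of the number of states.
2. **Worst-case guarantees for the whole chain.** We bound the probability of any error during free generation, on each instance. The guarantee in [HWS+25] concerns average teacher-forced accuracy on random instances.
3. **Logarithmic dimension and finite samples.** With binary variable names, embedding dimension $O(\log L)$ suffices for length $L$. The number of parameters, examples and arithmetic operations in training is polylogarithmic in $L$.
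4. **A fully trained attention matrix.** With dimension $O(\log^3L)$, the block-sparsity assumption of [HWS+25] can also be removed.

Our training regime differs from theirs. We use a wider feed-forward network (FFN), train it with one gradient step, and take larger steps on the attention matrix. We do not analyze their narrow network with small steps.

### 1.1 Overview of Theoretical Results

In state tracking, a group $G$ acts on a set $\mathcal Y$. Given $y_0$ and $g_1,\dots,g_L$, the model must produce $y_\ell=g_\ell(y_{\ell-1})$ for $\ell=1,\dots,L$.

**Result 1: Direct generalization for all transitive actions.**

**Theorem 1.1 (Maximal length, informal).** *For any transitive action, a one-layer transformer trained by GD on lengths one and two solves every instance of every admissible length. A constant-size first move of the attention scores suffices, provided training continues for polynomially many steps.*

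**Result 2: Length exponential in the embedding dimension.**

**Theorem 1.2 (Compact models, informal).** *Fix a transitive action and a target length $L$. With variable names of $O(\log L)$ bits, two gradient steps on $\operatorname{polylog}L$ short examples produce a transformer with $\operatorname{polylog}L$ parameters that solves every instance of length at most $L$.*

The formal statements are Theorems 4.1 and 5.1.

Subsequent work has studied related training dynamics. In [HWC+26], attention is trained for simply transitive actions with orthogonal identifiers and a fixed FFN that already implements the action. The papers [RAMC26] and [MS26] treat outcome-based training and depth-first search, and [VBSW26] treats recall with non-orthogonal embeddings. Statistical guarantees for CoT learning appear in [JVB+25]. To our knowledge, none of these gives either theorem above.

Several of our tools come from earlier work. The model, the two-stage curriculum and the notion of attention concentration are from [HWS+25]. We analyze the FFN by linearization [JGH18, COB19]. Sequential single-step updates of the output and attention layers appear in [BCB+23, HG26]. Nearly orthogonal codes were used for length generalization in [WWHL24], and our codes come from small-bias sets [NN93]. The stability of large steps at small loss is familiar from logistic regression [WBTY24]. The main new ingredients are the balance identity (Lemma B.2) and the drift inequality (Lemma B.3).

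## 2 Background

### 2.1 Circuits and Expressiveness

The word problem for $S_5$ is $\mathsf{NC}^1$-complete [Bar89]. A word is the identity exactly when it fixes all five points, so five runs of state tracking decide it. This is a statement about worst-case inputs, which motivates our worst-case notion of success.

### 2.2 LEGO for State Tracking

**Definition 2.1 (LEGO [ZBB+22, HWS+25]).** Let $\mathcal X$ be a set of $N$ variables. An *instance of length* $L\le N-1$ consists of distinct $x_0,\dots,x_L\in\mathcal X$, actions $g_1,\dots,g_L\in G$, and a state $y_0\in\mathcal Y$. Its *predicate clauses* are $x_\ell=g_\ell(x_{\ell-1})$. Its *answer clauses* are $x_\ell=y_\ell$, where $y_\ell=g_\ell(y_{\ell-1})$. For $0\le\ell<L$, the *prefix* $Z^{L,\ell}$ lists all predicates, followed by answers $0,\dots,\ell$.

## 3 Problem Formulation

### 3.1 Data Distribution

**Assumption 3.1 (Transitive action).** $G$ is a finite group acting transitively on $\mathcal Y$, and $n=|\mathcal Y|\ge2$.

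We use only two consequences. Every $g$ is a bijection, and $g(y)$ is uniform on $\mathcal Y$ for fixed $y$ and uniform $g$. In particular $n\le|G|$.

Training instances have variables drawn uniformly without replacement. The initial state and the actions are independent and uniform.

A variable is written with $D$ tokens. The vocabulary consists of the name tokens, $G$, $\mathcal Y$ and a blank, and has size $d$. Actions and states are embedded as standard basis vectors $e_g,e_y\in\mathbb R^d$. We consider two kinds of names.

- **Orthonormal names**, as in [HWS+25]. Each variable is one token, so $D=1$, and $e_x\in\mathbb R^d$ is a standard basis vector.
- **Binary names.** The name tokens are $\pm1$, we have $\mathcal X\subset\{\pm1\}^D$, and $e_x=x$. We require $\mathcal X$ to be a *$\gamma$-code*: for uniform $x\in\mathcal X$, $\mathbb Ex=0$ and $\mathbb Exx^\top=I$, and $|\langle x,x'\rangle|\le\gamma D$ for all distinct $x,x'\in\mathcal X$.

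Clauses are embedded in five slots:
$$Z_{\mathrm{pred},\ell}=(e_{x_\ell},e_{g_\ell},e_{x_{\ell-1}},0,0),\qquad Z_{\mathrm{ans},\ell}=(0,0,0,e_{x_\ell},e_{y_\ell}).$$
An answer clause has $3D+2$ token positions: $2D+1$ blanks, $D$ name positions and one state position.

### 3.2 Transformer Architecture

The network has one attention head and no positional encoding. On $Z^{L,\ell}$, clause $Z_c$ receives the score $s_c=Z_{\mathrm{ans},\ell}^\top QZ_c$. Put $a=\operatorname{softmax}(s)$ and $h=\sum_ca_cZ_c$. The logit of token $j$ at position $i$ of the next clause is
$$F_{ij}(h)=\sum_{r=1}^m\sigma\big(b+\langle w_{ijr},h\rangle\big).$$
Tokens are sampled independently from the softmax of these logits over the whole vocabulary. The bias $b>0$ is fixed.

The activation is the smoothed ReLU of [HWS+25], with a fixed even exponent $q\ge2$ and a parameter $0<\varrho\le1$. We need only its form on $[0,\varrho]$, which is $\sigma(t)=t^q/(q\varrho^{q-1})$. We do not clip logits.

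The *masked* model trains only the blocks $Q_{4,3}$ and $Q_{4,4}$ and keeps the others at zero, as in Assumption 3.5 of [HWS+25]. The *unmasked* model trains all of $Q$.

On $Z^{L,\ell}$, the *targets* are $Z_{\mathrm{pred},\ell+1}$ and $Z_{\mathrm{ans},\ell}$. We denote their attention weights by $p$ and $u$, respectively. All other clauses are *distractors*, and $\delta=1-p-u$ is the *leakage*.

### 3.3 LEGO Task via CoT Reasoning and Training Objective

**Definition 3.1 (Solving a length).** The model *$\varepsilon$-solves length $L$* if, on every instance of length $L$, autoregressive sampling from $Z^{L,0}$ produces all $L$ remaining answer clauses correctly with probability at least $1-\varepsilon$.

This implies $\mathrm{Acc}_L\ge1-\varepsilon$ for the accuracy used in [HWS+25].

We use the two losses that precede self-training in their Algorithm 2:

- $\mathrm{Loss}^1$ is the expected cross-entropy of the next clause given $Z^{1,0}$, summed over positions.
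- $\mathrm{Loss}^2$ is the expected cross-entropy of the state $y_2$ given $Z^{2,1}$.

Initially $Q=0$, and the $w_{ijr}\sim\mathcal N(0,\sigma_0^2I)$ are independent. Fix $\varepsilon\in(0,1/2)$ and $A\in[10,N]$. The parameter $A$ will be the size of the first move of the attention scores. Define
$$\Lambda=\log\frac{dDN}{\varepsilon},\qquad C=2000\Lambda,\qquad R=\frac b{\sigma_0},\qquad\theta=\sigma_0\,\sigma'(b),\qquad U=|G|^4R^{18}.$$

**Assumption 3.2 (Initialization and width).** For a sufficiently large constant $K=K(q)$,
$$N\ge K,\qquad b\le\varrho/2,\qquad R^2\ge KAD^2(\Lambda+\log m),\qquad \frac U\theta\le m\le\frac1{U\theta^2}.$$

**Remark 3.1 (Admissible parameters).** For $N\ge K$, these conditions can always be met. Take
$$R^2=K'AD^2\log\frac{dDN}{\varepsilon\varrho},\qquad\theta=\min\Big\{\frac1{2U^2},\frac{\varrho}{2^qR}\Big\},\qquad m=\lceil U/\theta\rceil,$$
with $K'=K'(q)$ large. These values determine $b$ and $\sigma_0$ through $(b/\varrho)^q=R\theta/\varrho\le2^{-q}$. Since $\log m=O(\log(|G|R/\varrho))$, the assumption holds. The width is polynomial in $|G|$, $A$, $D$, $\Lambda$ and $1/\varrho$.

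## 4 Learning CoT on Arbitrary Transitive Actions

> **Algorithm 1: Training on lengths one and two**
>
> **Stage 1.** With $Q=0$, take one step
> $$w_{ijr}\leftarrow w_{ijr}-\frac{\lambda_i}{m\,\sigma'(b)^2}\nabla_{w_{ijr}}\mathrm{Loss}^1.$$
> **Stage 2.** With the FFN fixed, for $t=1,2,\dots$ set
> $$Q^{(t)}=Q^{(t-1)}-\eta\nabla_Q\mathrm{Loss}^2(Q^{(t-1)}).$$

Set
$$\lambda=\frac{2C|G|nR^2}{(q-1)^2},\qquad\eta_0=\frac{32A(N-1)}{(1-1/n)C}.$$
For orthonormal names, take $\eta=\eta_0$ and $\lambda_i=\lambda$, except that $\lambda_i=NR^2$ at the name position. For binary names, take $\eta=\eta_0/(ND)$ and $\lambda_i=\lambda$ at every position. The step sizes depend on the action only through $|G|$ and $n$.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, run Algorithm 1 on the masked model with orthonormal names. Put*
$$H_t=e^{A-1}+\frac{t-1}{Ne^{C/4}}.$$
*With probability at least $1-\varepsilon$ over the initialization, the following hold for every iterate $t\ge1$.*

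1. ***Direct length generalization:*** *the model $\varepsilon$-solves every length $L\le\min\{N-1,\,H_t/100\}$.*
2. ***Attention concentration:*** *on every prefix of every instance of length $L$,*
$$\delta\le L/H_t\qquad\text{and}\qquad p,u\ge0.42(1-\delta).$$

**Corollary 4.1 (Maximal length).** *Consider the regime of [HWS+25]: $d\to\infty$, $|G|\le\operatorname{polylog}d$, $\varrho=1/\operatorname{polylog}d$ and $\varepsilon=1/\operatorname{poly}(d)$. For every transitive action, with probability at least $1-\varepsilon$, Algorithm 1 $\varepsilon$-solves all lengths $L\le N-1$ in each of the following settings.*

- *(a) With $A=\log N+6$ and the parameters of Remark 3.1, this holds at every iterate $t\ge1$. The width is $m=\operatorname{polylog}d$.*
- *(b) With $A=10$ and the initialization $\sigma_0=d^{-1/2}$, $b=\sigma_0\log d$ of [HWS+25], this holds at every iterate beyond a threshold polynomial in $d$. The width is $m=d^{q/2}\operatorname{polylog}d$.*

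**Why do large stabilizers cause no harm?** A distracting action may send the current state to the correct next state. Under any transitive action this has probability exactly $1/n$, whatever the size of the stabilizer. Moreover, these coincidences occur on examples whose loss is already smaller. They therefore contribute too little to the gradient to stop attention from concentrating.

## 5 Learning CoT with Logarithmic Embedding Dimension

With orthonormal names, the length can never exceed the dimension. Binary names remove this restriction. We also replace population gradients by empirical ones.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, use binary names and $A=6\log N$. Suppose that either*

- *(i) the model is masked and $\gamma\le1/2$, or*
- *(ii) the model is unmasked, $\gamma\le1/(60\log N)$ and $D\ge K\log N$.*

*Run one step of each stage of Algorithm 1, each on a batch of at least $U$ independent examples. With probability at least $1-\varepsilon$ over the initialization and the batches:*

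1. ***Maximal length generalization:*** *the model $\varepsilon$-solves every length $L\le N-1$.*
2. ***Attention concentration:*** *on every prefix of every instance, $\delta\le2/N^2$ and $p,u\ge0.4$.*

**Corollary 5.1 (Polylogarithmic training).** *Take $\varrho=1$. For every sufficiently large $L$, there is a set of $N\in(L,2L]$ binary names to which Theorem 5.1 applies, with $D=O(\log L)$ in case (i) and $D=O(\log^3L)$ in case (ii). The number of parameters, examples and arithmetic operations in training is $\operatorname{poly}(|G|,\log(L/\varepsilon))$.*

**Significance of the result.** For $G=S_5$, the vocabulary has constant size, so the clause dimension $3D+2d$ is $O(\log L)$ in case (i). This answers, for binary names, the question about logarithmic dimension raised in [HWS+25]. When $\varepsilon=1/\operatorname{poly}(L)$, almost every variable in a longest test instance is absent from the training set.

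## 6 Proof Overview

### 6.1 Learning One-Step Reasoning

Let $h_g$ and $h_y$ denote the attention mass on action $g$ and state $y$. After Stage 1, the logit of state $j$ is approximately
$$C\sum_{(g,y):\,g(y)=j}h_gh_y,$$
up to a term common to all states. Transitivity makes the contributions of the action alone and of the state alone independent of $j$. Thus every predicate–answer pair votes for a state, with weight proportional to the product of its two attention weights. The approximation is uniform over all convex combinations of clauses, so it applies at every length.

### 6.2 Learning the Attention Layer

One softmax must select two targets. Their scores must exceed the distractor scores by about $\log L$, yet differ from each other by only $O(1)$. A large gradient step would ordinarily violate the second requirement.

For the voting model, however, both target scores have the same expected negative gradient at $Q=0$, namely $C(1-1/n)/32$. This *balance identity* makes a large step safe and leads to Theorem 5.1.

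Theorem 4.1 also follows the later iterates. Small loss forces $p$ and $u$ to stay near $1/2$. In that region, each distractor score decreases at a rate proportional to its attention weight. The exponential of each score gap therefore grows at least linearly in time.

## 7 Conclusions and Discussions

For this architecture, no transitive action obstructs direct generalization to the maximal length. Neither long examples nor a dimension comparable to the length is necessary.

**Scope.** Our results do not contradict the theorems or experiments of [HWS+25]. Their analysis uses width $m\ll\log^2d$ and small steps, and the reach of direct generalization in that regime remains open. Our polynomial exponents are large and have not been optimized.

**Open directions.** It remains to treat joint training of the two layers, and transition maps that are not permutations. Both the cancellation in the FFN and the balance identity use bijectivity and uniformity.

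# Appendix: Complete Proofs

Constants in $O(\cdot)$ depend only on $q$, and $K$ is chosen after all of them. Put
$$\xi=\frac{CD}{R^2},\qquad J=\frac{\lambda}{|G|n}=\frac{2CR^2}{(q-1)^2},\qquad\bar\lambda=|G|^2R^4.$$
Assumption 3.2 gives
$$\xi AD=O(1/K),\qquad D\le R,\qquad\lambda\le\bar\lambda,\qquad J\ge20C,\qquad m=\frac{(m\theta)^2}{m\theta^2}\ge U.$$

There are at most $2N^2d$ clause embeddings, each of squared norm at most $3D$. Let $\mathcal Z$ be their convex hull. Every attention output lies in $\mathcal Z$. For $h\in\mathcal Z$, let $h_g$ be its coordinate $g$ in slot 2 and $h_y$ its coordinate $y$ in slot 5. These numbers are nonnegative and $\sum_gh_g+\sum_yh_y=1$.

## A Learning One-Step Reasoning

### A.1 The Network after Stage 1

For a random instance of length one, let $z=(Z_{\mathrm{pred},1}+Z_{\mathrm{ans},0})/2$, and let $\tau_i$ be the correct token at position $i$. For $\omega\sim\mathcal N(0,I)$, define
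$$\phi_\omega(h)=\big(1+\langle\omega,h\rangle/R\big)^{q-1},\qquad\mathcal K(h,z)=\langle h,z\rangle\,\mathbb E_\omega[\phi_\omega(h)\phi_\omega(z)].$$

**Lemma A.1 (Kernel form).** *In the setting of either theorem, with probability at least $1-3\varepsilon/4$, every $F_{ij}$ after Stage 1 is a polynomial of degree at most $q$ on $\mathcal Z$. Moreover, uniformly on $\mathcal Z$,*
$$F_{ij}(h)=c_i(h)+\lambda_i\,\mathbb E\big[\mathbf 1\{\tau_i=j\}\mathcal K(h,z)\big]+O(R^{-2}),\tag{1}$$
*where $c_i$ does not depend on $j$.*

*Proof.* **Random weights.** Write the initial weights as $\sigma_0\omega_{ijr}$. For a clause $Z$,
$$\Pr\big(|\langle\omega,Z\rangle|>R/4\big)\le2e^{-R^2/(96D)}.$$
A union bound and convexity show that, except with probability $\varepsilon/4$,
$$|\langle\omega_{ijr},h\rangle|\le R/4\quad\text{for all }i,j,r\text{ and all }h\in\mathcal Z.\tag{2}$$

Let $\Psi(\omega)$ be a product of at most $2q$ factors $1+\langle\omega,Z\rangle/R$, each $Z$ a clause. Truncate $\Psi$ to zero whenever one of these factors leaves $[3/4,5/4]$. By Cauchy–Schwarz, this changes its mean by $O(e^{-R^2/(192D)})=O(m^{-1/2})$.

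By Hoeffding's inequality, an average of $m$ truncated copies deviates from its mean by more than $R/\sqrt m$ with probability at most $2e^{-\Omega(R^2)}$. There are $e^{O(\Lambda)}$ choices of $(i,j,\Psi)$, and on (2) the truncation has no effect. So, except with a further probability $\varepsilon/4$,
$$\frac1m\sum_r\Psi(\omega_{ijr})=\mathbb E\Psi+O(R/\sqrt m)\tag{3}$$
for all these choices. A product of factors evaluated at points of $\mathcal Z$ is a convex combination of such products. Hence (3) holds for it too.

**Initial predictions.** By (2),
$$F^{(0)}_{ij}(h)=\frac{R\theta}q\sum_r\big(1+\langle\omega_{ijr},h\rangle/R\big)^q.$$
By (3), this is a quantity independent of $j$ plus $O(R^2\theta\sqrt m)=O(R^2/\sqrt U)$. The initial probabilities are therefore $\pi_{ij}=(1+O(R^2/\sqrt U))/d$.

**The update.** Let $\hat{\mathbb E}$ be the population or batch average used in Stage 1. Suppressing $i,j$, the change in neuron $r$ is
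$$\dot w_r=\frac{\lambda_i}{m\sigma'(b)}\hat{\mathbb E}\big[(\mathbf 1\{\tau_i=j\}-\pi_{ij}(z))\,\phi_{\omega_r}(z)\,z\big].$$
We have $\lambda_i\hat{\mathbb E}|\mathbf 1\{\tau_i=j\}-\pi_{ij}|=O(\bar\lambda)$ and $\lambda_i/d\le\bar\lambda$. This is immediate when $\lambda_i=\lambda$. At the orthonormal name position it follows from $\Pr(\tau_i=j)\le1/N$ and $d\ge N$. Thus
$$|\langle\dot w_r,h\rangle|=O\Big(\frac{\bar\lambda D\sigma_0}{m\theta}\Big)\le\frac b4.$$
All preactivations on $\mathcal Z$ stay in $[b/2,3b/2]\subset(0,\varrho)$, which proves the polynomial claim.

On this interval $\sigma''=O(\sigma'(b)/b)$. Taylor's theorem gives
$$F_{ij}(h)-F^{(0)}_{ij}(h)=\lambda_i\hat{\mathbb E}\Big[(\mathbf 1\{\tau_i=j\}-\pi_{ij}(z))\langle h,z\rangle\frac1m\sum_r\phi_{\omega_r}(h)\phi_{\omega_r}(z)\Big]+O\Big(\frac{\bar\lambda^2D^2}{RU}\Big).$$
Replacing the average over $r$ by its mean costs $O(\bar\lambda DR/\sqrt m)$, by (3). Replacing $\pi_{ij}$ by $1/d$ costs $O(\bar\lambda DR^2/\sqrt U)$. All these errors are $O(R^{-2})$. The term containing $1/d$ is independent of $j$ and goes into $c_i$. This proves (1) with $\hat{\mathbb E}$ in place of $\mathbb E$.

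**Sampling.** This step is needed only for Theorem 5.1. Expand each of the $q$ occurrences of $h$ in $\mathcal K(h,z)$ as a convex combination of clauses. Then $\mathcal K(h,\cdot)$ is a convex combination of a fixed family of at most $(2N^2d)^q$ functions, each bounded by $O(D)$. By Hoeffding's inequality and a union bound, except with probability $\varepsilon/4$, replacing $\hat{\mathbb E}$ by $\mathbb E$ costs $O(\lambda DR/\sqrt U)=O(R^{-2})$, uniformly in $h,i,j$. ∎

From now on we work on the event of Lemma A.1.

### A.2 Learning the Group Action

Write $F_j$ for the logits at the state position.

**Lemma A.2 (Voting form).** *For all $h\in\mathcal Z$, $j\in\mathcal Y$ and tokens $j'\notin\mathcal Y$,*
$$F_j(h)=c(h)+C\sum_{g(y)=j}h_gh_y+O(\xi),\tag{4}$$
$$J/5\le F_j(h)-F_{j'}(h)\le O(d^2DJ),\tag{5}$$
*where $c$ does not depend on $j$.*

*Proof.* Put $t=\langle h,z\rangle$. By the Gaussian moment formula, $\mathbb E_\omega[\phi_\omega(h)\phi_\omega(z)]$ is a fixed polynomial in $t/R^2$, $\|h\|^2/R^2$ and $\|z\|^2/R^2$. Its constant term is $1$, and the coefficient of $t/R^2$ is $(q-1)^2$. Since $\|z\|^2=(3D+2)/4$ is constant, we can write $\mathcal K(h,z)=k_h(t)$. For $|t|\le3D$,
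$$k_h(t)=t\big(1+O(D/R^2)\big),\qquad k_h''(t)=\frac{2(q-1)^2}{R^2}\big(1+O(D/R^2)\big).\tag{6}$$

We have $\langle h,z\rangle=(h_{g_1}+h_{y_0})/2+\zeta$, where $\zeta$ is the contribution of the name slots. It is independent of $(g_1,y_0)$ and satisfies $|\zeta|\le D$. Also $\mathbb E\zeta\ge0$: it is nonnegative for orthonormal names and has mean zero for binary names.

Let $f(v)=\mathbb E_\zeta k_h(v/2+\zeta)$. The main term of (1) is $J\sum_{g(y)=j}f(h_g+h_y)$. In this sum each $g$ occurs once and each $y$ occurs $|G|/n$ times. Hence $\sum_{g(y)=j}[f(h_g)+f(h_y)-f(0)]$ does not depend on $j$. By (6), what remains of each summand is
$$f(h_g+h_y)-f(h_g)-f(h_y)+f(0)=\int_0^{h_g}\!\!\int_0^{h_y}f''(v+v')\,dv'\,dv=\frac CJh_gh_y\big(1+O(D/R^2)\big).$$
Since $\sum_{g,y}h_gh_y\le1$, this proves (4).

Next, (1) gives
$$F_j-F_{j'}=\frac\lambda n\,\mathbb E\big[k_h(\langle h,z\rangle)\mid y_1=j\big]+O(R^{-2}).$$
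Given $y_1=j$, each of $g_1$ and $y_0$ is marginally uniform. Therefore $\mathbb E[\langle h,z\rangle\mid y_1=j]\ge1/(2|G|)$. By (6), $k_h$ is convex and $k_h(t)\ge t/2$ for $t\ge0$. Jensen's inequality gives
$$\mathbb E[\mathcal K(h,z)\mid y_1=j]\ge\frac1{4|G|}.\tag{7}$$
This proves the lower bound in (5). The upper bound follows from $|\mathcal K|=O(D)$. ∎

### A.3 From Attention Concentration to Correct Chains

**Lemma A.3.** *If $p,u\ge0.4$ and $\delta\le0.01$ on every prefix of every instance of length $L$, then the model $\varepsilon$-solves length $L$.*

*Proof.* We show that at each position the correct logit exceeds every other by at least $C/10$.

*State position.* In (4), the target pair contributes $Cpu$ to the correct state. All other predicate–answer pairs have total weight at most $\delta$. The margin against another state is thus at least $C(pu-\delta)-O(\xi)\ge C/10$. Other tokens are handled by (5).

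*Blank positions.* By (1) and (7), the margin is at least $\lambda/(4|G|)-1\ge C$.

*Name positions.* Let $j^*$ be the correct token at name position $i$. For a name token $j$, put $\mu_j=\mathbb E[\langle h,z\rangle\mid\tau_i=j]$. Write $h^{(k)}$ for slot $k$ of $h$. For orthonormal and binary names respectively,
$$\mu_j=\mu+\frac12\Big(h^{(1)}_j+\frac{1-h^{(3)}_j-h^{(4)}_j}{N-1}\Big),\qquad\mu_j=\mu+\frac j2\Big(h^{(1)}_i-\frac{h^{(3)}_i+h^{(4)}_i}{N-1}\Big),$$
where $\mu\ge0$ comes from slots 2 and 5 and is independent of $j$. The second formula uses the pairwise independence of the bits and $\mathbb E[x_0\mid x_1]=-x_1/(N-1)$.

The target predicate has weight $p$ and carries the correct name in slot 1. The other predicates have total weight at most $\delta$. In both cases, for every name token $j\ne j^*$,
$$\mu_{j^*}-\max\{0,\mu_j\}\ge\frac12\Big(p-\delta-\frac1{N-1}\Big)\ge0.18.$$
The number $\lambda_*=\lambda_i\Pr(\tau_i=j)$ is the same for all name tokens, and $\lambda_*\ge R^2/q^2$. By (1) and (6), up to $c_i(h)+O(R^{-2})$, a name token has logit $\lambda_*(\mu_j+O(D^2/R^2))$ and any other token has logit $0$. So the margin is at least $\lambda_*/10-1\ge C$.

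A chain has at most $5DN$ tokens. A union bound over the location of the first error gives failure probability at most $5DNd\,e^{-C/10}\le\varepsilon$. ∎

## B Learning the Attention Layer: Gradient Lemmas

### B.1 Gradient Computations

The prefix $Z^{2,1}$ has four clauses. Order them as $Z_{\mathrm{pred},2},Z_{\mathrm{pred},1},Z_{\mathrm{ans},1},Z_{\mathrm{ans},0}$. Denote their scores by $s\in\mathbb R^4$ and their weights by $a=(p_0,p_1,u_0,u_1)$. Thus $p=p_0$, $u=u_0$ and $\delta=p_1+u_1$. Define four *votes*:
$$v_{00}=g_2(y_1)=y_2,\qquad v_{01}=g_2(y_0),\qquad v_{10}=g_1(y_1),\qquad v_{11}=g_1(y_0).$$

The *ideal model* has logits $F^\circ_j=C\sum_{i,k}p_iu_k\mathbf 1\{v_{ik}=j\}$ for $j\in\mathcal Y$. Let $\pi^\circ$ be its softmax on $\mathcal Y$, and put
$$\mathcal L^\circ=-\log\pi^\circ(y_2),\qquad\mathrm{err}=1-\pi^\circ(y_2),\qquad\Delta_{ik}=\mathbf 1\{v_{ik}=y_2\}-\pi^\circ(v_{ik}).$$
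Then $\Delta_{00}=\mathrm{err}$ and $|\Delta_{ik}|\le\mathrm{err}$. The ideal logits lie in $[0,C/4]$ and $n\ge2$, so
$$\mathrm{err}\ge\tfrac12e^{-C/4}.\tag{8}$$

Let $\bar\Delta=\sum_{i,k}p_iu_k\Delta_{ik}$. Indexing each score by its weight, the chain rule gives
$$\frac{\partial\mathcal L^\circ}{\partial s_{p_i}}=Cp_i\Big(2\bar\Delta-\sum_ku_k\Delta_{ik}\Big),\qquad\frac{\partial\mathcal L^\circ}{\partial s_{u_k}}=Cu_k\Big(2\bar\Delta-\sum_ip_i\Delta_{ik}\Big).\tag{9}$$

In Appendix B, expectations are over $(y_0,g_1,g_2)$, with the names and $s$ fixed. Given $(y_0,g_1)$, the votes $v_{10},v_{11}$ are fixed, while each of $v_{00},v_{01}$ is uniform. Also $v_{01}=y_2$ if and only if $y_0=y_1$. Consequently
$$\Pr(v_{ik}=y_2)=1/n\quad\text{for }(i,k)\ne(0,0),\tag{10}$$
and the events $E_{10}=\{v_{10}=y_2\}$ and $E_{01}=\{v_{01}=y_2\}$ are independent.

Let $\mathcal L(s)$ be the true network's cross-entropy for $y_2$ on the same example.

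**Lemma B.1 (Comparison).** *For every example, every $s$, every clause $c$ and every direction $v\in\mathbb R^4$,*
$$|\partial_c\mathcal L-\partial_c\mathcal L^\circ|\le O(\xi)\,Ca_c\,\mathrm{err},\tag{11}$$
$$|\partial_v\mathcal L|\le O(C)\|v\|_\infty\mathcal L,\qquad|\partial_v^2\mathcal L|\le O(C^2)\|v\|_\infty^2\mathcal L.\tag{12}$$

*Proof.* Put $M_j=F_{y_2}-F_j$ and $M_j^\circ=F^\circ_{y_2}-F^\circ_j$, and let $\pi$ be the true output distribution. With sums over $j\ne y_2$,
$$\partial_v\mathcal L=-\sum_j\pi_j\partial_vM_j,\qquad\partial_v^2\mathcal L=\sum_j\pi_j\big((\partial_vM_j)^2-\partial_v^2M_j\big)-(\partial_v\mathcal L)^2.\tag{13}$$
The same formulas hold for the ideal model.

Polynomials of degree at most $q$ on the simplex of four weights form a finite-dimensional space. Their first two derivatives along the simplex are therefore bounded by a constant times their sup norm. Since $\partial_ca=a_c(\mathbf 1_c-a)$, any such polynomial $f$, viewed as a function of $s$, satisfies
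$$|\partial_cf|=O(a_c\|f\|_\infty),\qquad|\partial_v^2f|=O(\|v\|_\infty^2\|f\|_\infty).$$
By Lemmas A.1 and A.2, this applies to three families:

- $M_j^\circ$ for $j\in\mathcal Y$, with sup norm at most $C$;
- $M_j-M_j^\circ$ for $j\in\mathcal Y$, with sup norm $O(\xi)$;
- $M_j$ for $j\notin\mathcal Y$, with sup norm $O(d^2DJ)$.

For $j\notin\mathcal Y$, (5) gives $\pi_j\le e^{-J/5}$. Since $d^5D^2\le e^C$, $1/\xi=O(J)$, $J\ge20C$ and $J$ is large,
$$d\,(d^2DJ)^2e^{-J/5}\le\xi e^{-C}\le\xi\,\mathrm{err}.$$
These tokens thus contribute $O(\xi a_c\,\mathrm{err})$ to $\partial_c\mathcal L$, and $O(\xi\|v\|_\infty^2\mathrm{err})$ to the second sum in (13).

For $j\in\mathcal Y$, we have $\pi_j=(1+O(\xi))\pi^\circ(j)$. Substitution in (13) proves (11), and proves (12) with $\mathrm{err}$ in place of $\mathcal L$. Finally, $\mathcal L\ge1-\pi_{y_2}\ge\mathrm{err}/2$. ∎

### B.2 The Initial Gradient Is Balanced

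**Lemma B.2 (Balance identity).** *At $s=0$,*
$$-\nabla_s\mathcal L^\circ=\frac C{32}(\alpha,-\alpha,\beta,-\beta),$$
*where $\alpha,\beta$ depend only on $(y_0,g_1,g_2)$, satisfy $|\alpha|,|\beta|\le4$, and have $\mathbb E\alpha=\mathbb E\beta=1-1/n$.*

*Proof.* Setting all weights to $1/4$ in (9) gives the stated form, with
$$\alpha=(\Delta_{00}-\Delta_{11})+(\Delta_{01}-\Delta_{10}),\qquad\beta=(\Delta_{00}-\Delta_{11})-(\Delta_{01}-\Delta_{10}).$$
By (10), it suffices to show that
$$X=\pi^\circ(v_{00})-\pi^\circ(v_{11})\qquad\text{and}\qquad X'=\pi^\circ(v_{10})-\pi^\circ(v_{01})$$
have mean zero. At $s=0$, the logit of a state is $C/16$ times its number of votes. Condition on $(y_0,g_1)$.

If $y_0=y_1$, then $v_{00}=v_{01}$ and $v_{10}=v_{11}$. All states that receive votes receive equally many, so $X=X'=0$.

Suppose $y_0\ne y_1$. Bijectivity gives $v_{00}\ne v_{01}$ and $v_{10}\ne v_{11}$. Let $I=\{v_{00}=v_{10}\}$ and $I'=\{v_{01}=v_{11}\}$. The number of votes for $v_{00}$ minus the number for $v_{11}$ is $\mathbf 1_I-\mathbf 1_{I'}$. The same holds for $v_{10}$ and $v_{01}$. Hence $X=X'=0$ unless exactly one of $I,I'$ occurs.

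In that case, one state has two votes and two states have one vote each. Therefore, in all cases with $y_0\ne y_1$,
$$X=X'=\frac{e^{C/8}-e^{C/16}}{e^{C/8}+2e^{C/16}+n-3}\,(\mathbf 1_I-\mathbf 1_{I'}).$$
Both $I$ and $I'$ have conditional probability $1/n$, so the conditional mean is zero. ∎

### B.3 Distractor Scores Keep Decreasing

**Lemma B.3 (Drift).** *Suppose $p,u\ge0.42$ and $\delta\le0.011$. For either distractor $c$,*
$$\mathbb E\,\partial_c\mathcal L\ge\frac C{40}e^{-C/4}a_c.$$

*Proof.* We first show that
$$\mathbb E\Delta_{10}\le\tfrac12\mathbb E\,\mathrm{err},\qquad\mathbb E\Delta_{01}\le\tfrac12\mathbb E\,\mathrm{err}.\tag{14}$$
The error is an increasing function of $S=\sum_{j\in\mathcal Y\setminus\{y_2\}}e^{-M_j^\circ}$. Let $S_0$ be this sum computed from the votes $v_{00},v_{01}$ alone. Its value is determined by whether $E_{01}$ occurs.

On $E_{10}$, the remaining votes $v_{10},v_{11}$ add at least $Cp_1(u_0-u_1)\ge Cp_1u_1$ to every margin. Off $E_{10}$, they add at most $Cp_1u_1$. Thus $S\le S_0e^{-Cp_1u_1}$ on $E_{10}$, and the reverse inequality holds off $E_{10}$.

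Conditional on $\mathbf 1_{E_{01}}$, every value of $\mathrm{err}$ on $E_{10}$ is therefore at most every value off $E_{10}$. By independence, $E_{10}$ has conditional probability $1/n$. Hence
$$\mathbb E\Delta_{10}\le\mathbb E[\mathrm{err}\,\mathbf 1_{E_{10}}]\le\tfrac1n\mathbb E\,\mathrm{err}.$$

For $\Delta_{01}$, compute $S_0$ from $v_{00},v_{10}$ instead, so that it is determined by $\mathbf 1_{E_{10}}$. The other two votes add at least $Cu_1(p_0-p_1)\ge Cp_1u_1$ to every margin on $E_{01}$, and at most $Cp_1u_1$ off it. The same argument completes (14).

The three votes other than $v_{00}$ have total weight at most $\delta$, so $\bar\Delta\ge(pu-\delta)\mathrm{err}$. By (9) and (14),
$$\mathbb E\frac{\partial\mathcal L^\circ}{\partial s_{p_1}}\ge Cp_1\big(u(2p-\tfrac12)-3\delta\big)\mathbb E\,\mathrm{err}\ge\frac C{10}p_1\,\mathbb E\,\mathrm{err}.$$
The same bound holds for $u_1$, with $p$ and $u$ exchanged. By (11), it holds for $\mathcal L$ with $C/20$ in place of $C/10$. Now apply (8). ∎

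## C Learning the Attention Layer: Orthonormal Names

In the masked model with orthonormal names, the scores on a training prefix are four entries of $Q$:
$$s=\big(Q_{4,3}[x_1,x_1],\ Q_{4,3}[x_1,x_0],\ Q_{4,4}[x_1,x_1],\ Q_{4,4}[x_1,x_0]\big).\tag{15}$$
They do not depend on $(y_0,g_1,g_2)$, so the averages in Appendix B apply.

### C.1 The First Step

**Lemma C.1.** *In both trained blocks of $Q^{(1)}$, restricted to $\mathcal X\times\mathcal X$, diagonal entries are within $1/20$ of $A-A/N$ and off-diagonal entries are within $1/20$ of $-A/N$. Moreover, $\mathrm{Loss}^2(Q^{(1)})\le e^{-0.248C}$.*

*Proof.* By Lemma B.2, the ideal gradient sets each block equal to
$$A(N-1)\,\mathbb E\big[e_{x_1}(e_{x_1}-e_{x_0})^\top\big].$$
This matrix has the stated entries. Row $x$ receives a gradient only when $x_1=x$, which has probability $1/N$. By (11), using the true loss changes each entry by $O(\eta\xi C/N)=O(\xi A)\le1/20$.

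On every training prefix, it follows that $\delta\le e^{-9.9}$ and $|\log(p/u)|\le0.1$. These bounds give $pu-\delta\ge0.249$. By (4) and (5), every true margin is at least $0.249C-1$. The loss is thus at most $de^{1-0.249C}\le e^{-0.248C}$. ∎

### C.2 Attention Stays Balanced

**Lemma C.2.** *For every $t\ge1$ and every training prefix, $pu\ge0.245$. Consequently $p,u\ge0.42$ and $\delta\le0.011$.*

*Proof.* Write $\Phi=\mathrm{Loss}^2$. By (12) and (15), there is $\kappa=O(C)$ such that $|\partial_V\Phi|\le\kappa\Phi$ and $|\partial_V^2\Phi|\le\kappa^2\Phi$ for every direction $V$ of unit Frobenius norm.

Suppose $\Phi(Q)\le e^{-0.248C}$. Since $A\le N$ and $N\ge K$,
$$\eta\kappa^2\Phi(Q)=O(N^2C)e^{-0.248C}\le1/3.$$
The next step has length at most $\eta\kappa\Phi(Q)\le1/(3\kappa)$, so $\Phi\le2\Phi(Q)$ along it. Taylor's theorem gives
$$\Phi(Q-\eta\nabla\Phi)\le\Phi(Q)-\eta\|\nabla\Phi\|^2\big(1-\eta\kappa^2\Phi(Q)\big)\le\Phi(Q).$$
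By Lemma C.1 and induction, $\Phi(Q^{(t)})\le e^{-0.248C}$ for all $t\ge1$.

There are at most $N^3d^3\le e^{3\Lambda}$ equally likely training instances. Each therefore has loss at most $e^{3\Lambda-0.248C}$. Its true margins are at least $0.248C-3\Lambda-1$, so by (4) its ideal margins are at least $0.245C$.

Fix the names. Average $M_j^\circ$ over $j\in\mathcal Y\setminus\{y_2\}$ and then over $(y_0,g_1,g_2)$. By (10), each vote other than $v_{00}$ contributes
$$Cp_iu_k\Big(\frac1n-\frac{1-1/n}{n-1}\Big)=0.$$
The average is therefore $Cpu$, and so $pu\ge0.245$. The last claims follow from $p(1-p)\ge pu$, $u(1-u)\ge pu$ and $p+u\ge2\sqrt{pu}$. ∎

### C.3 Proof of Main Theorem

*Proof of Theorem 4.1.* Fix distinct variables $x,x'$ and $k\in\{3,4\}$. Define
$$\Gamma_t=\tfrac12\big(Q^{(t)}_{4,3}[x,x]+Q^{(t)}_{4,4}[x,x]\big)-Q^{(t)}_{4,k}[x,x'].$$
On a prefix of any length with query variable $x$, a distractor with score $Q^{(t)}_{4,k}[x,x']$ has attention weight exactly
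$$\sqrt{pu}\;e^{-\Gamma_t}.\tag{16}$$

By Lemma C.2, Lemma B.3 applies to every choice of training names at every $t\ge1$. The entry $Q_{4,k}[x,x']$ is used exactly when $(x_1,x_0)=(x,x')$, which has probability $1/(N(N-1))$. Since $\sqrt{pu}\ge0.49$ on training prefixes, one step decreases this entry by at least
$$\frac{\eta}{N(N-1)}\cdot\frac C{40}e^{-C/4}\cdot0.49\,e^{-\Gamma_t}\ge\nu e^{-\Gamma_t},\qquad\text{where }\nu=\frac{e^{-C/4}}N.$$

The four score derivatives sum to zero, and both averaged distractor derivatives are positive. Hence the sum of the two diagonal entries does not decrease. It follows that $\Gamma_{t+1}\ge\Gamma_t+\nu e^{-\Gamma_t}$, and therefore
$$e^{\Gamma_{t+1}}\ge e^{\Gamma_t}+\nu.$$
Lemma C.1 gives $\Gamma_1\ge A-1$. Thus $e^{\Gamma_t}\ge H_t$ for all $t\ge1$.

Now take any prefix of an instance of length $L$. Its variables are distinct, so each of its at most $2L$ distractors has an off-diagonal entry as its score. By (16) and $\sqrt{pu}\le1/2$, we get $\delta\le L/H_t$.

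The ratio $p/u$ depends only on the query variable, so it equals its value on a training prefix. Lemma C.2 then gives $p,u\ge0.42(1-\delta)$. This proves part 2.

If $L\le H_t/100$, then $\delta\le0.01$ and $p,u\ge0.4$. Lemma A.3 proves part 1. ∎

*Proof of Corollary 4.1.* In (a), $H_t\ge e^5N>100N$ for all $t\ge1$, and Remark 3.1 gives the width.

In (b), $R=\log d$, $U$ is polylogarithmic in $d$, and $\theta=d^{-q/2}(\log d/\varrho)^{q-1}$. Take $m=\lceil U/\theta\rceil$. Then $\Lambda+\log m=O(\log d)$, so Assumption 3.2 holds for large $d$. Finally, $H_t\ge100N$ once $t\ge1+100N^2(dN/\varepsilon)^{500}$. ∎

## D Learning the Attention Layer: Binary Names

### D.1 Proof of Main Theorem

*Proof of Theorem 5.1.* Consider first the unmasked model. For an answer clause $Z$ and any clause $Z'$,
$$Z^\top Q^{(1)}Z'=-\eta\,\hat{\mathbb E}\sum_c\partial_c\mathcal L(0)\,\langle Z,Z_{\mathrm{ans},1}\rangle\langle Z_c,Z'\rangle,$$
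where $\hat{\mathbb E}$ averages over the second batch. Each inner product is at most $3D$ in absolute value, and $\eta C=O(A/D)$.

By (11), replacing $\mathcal L$ by $\mathcal L^\circ$ changes this score by $O(\xi AD)$. The ideal score derivatives are $O(C)$. Apply Hoeffding's inequality and a union bound over at most $(2N^2d)^2$ pairs $(Z,Z')$. Except with probability $\varepsilon/4$, replacing $\hat{\mathbb E}$ by $\mathbb E$ changes every score by a further $O(ADR/\sqrt U)$.

For large $K$, the two errors total at most $1/20$. The same bounds hold in the masked model, with the inner products restricted to the relevant slots.

By Lemma B.2, the ideal population update is
$$\frac{\eta C}{32}\,\mathbb E\Big[Z_{\mathrm{ans},1}\big(\alpha(Z_{\mathrm{pred},2}-Z_{\mathrm{pred},1})+\beta(Z_{\mathrm{ans},1}-Z_{\mathrm{ans},0})\big)^\top\Big].$$
Only block rows 4 and 5 can be nonzero. We evaluate them in three groups.

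- *Mixed blocks.* Names have mean zero and are independent of $(y_0,g_1,g_2)$. Every block pairing a name slot with an action or state slot vanishes.
- *Name blocks.* For a uniform pair of distinct names, $\mathbb E[xx'^\top]=-I/(N-1)$. Using $\mathbb E\alpha=\mathbb E\beta=1-1/n$ and the definition of $\eta$, we obtain
$$Q_{4,3}=Q_{4,4}=-Q_{4,1}=\frac AD\,I.$$
- *Blocks $(5,2)$ and $(5,5)$.* These contribute $O(\eta C)=O(A/D)$ to any score. This is at most $1/20$ in case (ii), and they are absent in case (i).

Take any prefix with query variable $x$. Up to an error of $1/10$, an answer with variable $x'$ has score $A\langle x,x'\rangle/D$. Up to the same error, a predicate $x''=g(x')$ has score
$$\frac AD\langle x,x'\rangle\quad\text{in case (i)},\qquad\frac AD\big(\langle x,x'\rangle-\langle x,x''\rangle\big)\quad\text{in case (ii)}.$$

The targets are exactly the clauses with $x'=x$, and the target predicate has $x''\ne x$. We have $A\gamma\le A/2$ in case (i) and $A\gamma\le1/10$ in case (ii). So in both cases each target score is within $1/5$ of $A$, and each distractor score is at most $A/2+1/10$. There are at most $2N$ distractors, and therefore
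$$\delta\le\frac{2Ne^{A/2+0.1}}{2e^{A-0.2}}\le\frac2{N^2},\qquad p,u\ge\frac{1-\delta}{1+e^{0.4}}\ge0.4.$$
This proves part 2, and Lemma A.3 gives part 1. The total failure probability is at most $3\varepsilon/4+\varepsilon/4=\varepsilon$. ∎

### D.2 Existence of the Codes

*Proof of Corollary 5.1.* Choose $N=2^k\in(L,2L]$. Let $\gamma=1/2$ in case (i) and $\gamma=1/(60\log N)$ in case (ii), and put $D=\lceil2\gamma^{-2}\log(4N)\rceil$. Draw $v_1,\dots,v_D$ independently and uniformly from $\mathbb F_2^k$, and set
$$\mathcal X=\big\{\big((-1)^{v_i\cdot w}\big)_{i=1}^D:\ w\in\mathbb F_2^k\big\}.$$

The inner product of the words indexed by $w\ne w'$ depends only on $w+w'$. It is a sum of $D$ independent uniform signs. By Hoeffding's inequality, some such inner product exceeds $\gamma D$ in absolute value with probability at most $2Ne^{-\gamma^2D/2}\le1/2$.

The probability that some $v_i$ is zero, or that two of them coincide, is at most $D^2/N$. This is less than $1/2$ for large $N$.

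Some draw therefore avoids both events. Its $N$ words are distinct, and their bits have mean zero and are pairwise uncorrelated. Hence $\mathcal X$ is a $\gamma$-code. In case (ii), $D\ge K\log N$ for large $N$.

Here $d=|G|+n+3$. With the parameters of Remark 3.1, both the width $m$ and the batch size $\lceil U\rceil$ are $\operatorname{poly}(|G|,\log(L/\varepsilon))$. The network has at most $(3D+2)dm(3D+2d)+(3D+2d)^2$ trainable parameters. Training evaluates one gradient per example, on prefixes of at most four clauses. All the stated resources are thus polynomial in $|G|$ and $\log(L/\varepsilon)$. ∎
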